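\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{\bf An Incremental Sampling-based Algorithm with Optimal Convergence Exponent for Controlled Diffusions of Fixed Noise Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted exit-time control of a nondegenerate diffusion in a smooth bounded domain of $\R^d$. We assume that the data are H\"older continuous with exponent $\beta\in(0,1)$, that the Hamiltonian can be minimized exactly, and that the control acts on the drift and on the size of the noise, but not on its shape. The iMDP algorithm of Huynh, Karaman and Frazzoli spends about $n^\theta$ operations on its $n$th sample, and its stated rate is $(\log n/n)^{\beta/(2d)}$. We give a modified algorithm, with $O(n^\theta)$ operations per iteration and $O(n^{1+\theta})$ memory, whose error at all sampled states is almost surely at most $n^{-\theta/2-(1+\theta)\beta/d+o(1)}$. Its feedback policy, which takes $O(n^\theta)$ operations to evaluate, is optimal for the continuous system to the same accuracy. At a fixed distance from the boundary the values gain a further factor $n^{-\min(2/d,1/2)}$, and the resulting exponent is optimal among all randomized algorithms. A single value is found in time $N$ with error $N^{-1/2-\beta/d+o(1)}$. This exponent is also optimal, while deterministic algorithms cannot beat $N^{-\beta/d}$. For $d\ge3$ the restriction on the noise cannot be dropped. All constants depend on $d$.
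\end{abstract}

\section{Introduction}

The value function of a controlled diffusion is usually computed by replacing the diffusion with a Markov chain on a finite set~\cite{KD}. Error bounds for such schemes have been studied at length. We mention the work of Barles and Jakobsen~\cite{BJ}, and Krylov's order $2/3$ in the mesh size for uniformly nondegenerate problems with $C^{1,1}$ data~\cite{Kr12}. However far this analysis is pushed, it meets a barrier. If the data are $\beta$-H\"older on a $d$-dimensional domain, a deterministic method that evaluates them $N$ times has worst-case error at least of order $N^{-\beta/d}$.

Huynh, Karaman and Frazzoli~\cite{HKF} proposed to sample the states at random, one after another. Their incremental Markov Decision Process (iMDP) algorithm holds $\Theta(n)$ states after $n$ iterations and spends $O(n^\theta\log n)$ operations per iteration, where $0<\theta\le1$. Their main result~\cite[Theorem 7]{HKF} is that the computed values converge uniformly with probability one when Bellman updates are solved exactly. It gives no rate. For the exact values of the discretized problems they state the rate $(\log n/n)^{\beta/(2d)}$~\cite[Theorem 6]{HKF}, where our $\beta$ is their $2\rho$. Thus the randomness yields no gain over a grid.

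Randomization is known to help in neighboring problems. Rust~\cite{Rust} obtained the Monte Carlo rate for discrete-time problems with finitely many actions and Lipschitz transition densities. Multilevel Picard methods~\cite{EHJK,HJKNW} reach error $N^{-1/2+o(1)}$ for semilinear heat equations on the whole space, also with gradient-dependent nonlinearities~\cite{HJK}; see~\cite{RLP} for recent progress and~\cite{BJKK} for discrete time. Their elliptic version~\cite{BGJ} treats gradient-independent equations on the whole space, with damping larger than the Lipschitz constant. Closest to our result is Heinrich's determination of the randomized complexity of \emph{linear} elliptic problems with smooth, known coefficients~\cite{He06}. For a H\"older right-hand side it gives the exponent $\beta/d+1/2$ at a point and $\beta/d+\min(2/d,1/2)$ in the uniform norm. We know of no such result for a Bellman equation.

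This paper determines the optimal exponents for exit-time control problems and attains them incrementally. We assume a smooth boundary, H\"older data, exact minimization of the Hamiltonian, and a nondegenerate noise covariance that the control can change only by a scalar factor. The discount is arbitrary, the Hamiltonian need not be differentiable, and no smallness condition is imposed. The table lists exponents $a$ for errors $n^{-a+o(1)}$ at $n^{\theta+o(1)}$ operations per iteration. Its last column takes $d=6$, $\theta=1/2$ and $\beta\uparrow1$.
\begin{center}
\begin{tabular}{lll}
\hline
rate stated in \cite{HKF} & $\beta/(2d)$ & $1/12$\\
limit for all deterministic methods & $(1+\theta)\beta/d$ & $1/4$\\
this paper, $O(n)$ memory, $\theta\le1$ & $\theta/2+\beta/d$ & $5/12$\\
this paper, all states and the policy & $\theta/2+(1+\theta)\beta/d$ & $1/2$\\
this paper, away from the boundary (optimal) & $\theta/2+(1+\theta)\beta/d+\min(2/d,1/2)$ & $5/6$\\
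\hline
\end{tabular}
\end{center}
The term $\theta/2$ does not deteriorate with the dimension. The condition on the noise is not made in~\cite{HKF}, although it holds in all four experiments there. We prove that for $d\ge3$ these exponents are unattainable without it.

The algorithm keeps the incremental form of iMDP but replaces its update rule, and we prove nothing new about the original rule. The key step is a value iteration on a roadmap of only $n^{o(1)}$ states that has \emph{no discretization bias}. Each of its updates is a strongly contractive problem, which nested Monte Carlo solves at nearly the square-root rate. Applying this solver to the defect of a stored approximation gives the further gains.

Several ingredients are borrowed. The feedback term that defines the roadmap iteration is modeled on continuous data assimilation~\cite{AOT}. The nested estimator and its error recursion are those of~\cite{EHJK,HJKNW}. The random walk is a form of walk on spheres~\cite{Mu}, with Duffin's extra variable~\cite{Du,YRS} and Levi's freezing of coefficients; other extensions of that method appear in~\cite{SSJC,CGZ}. Repeated Monte Carlo correction is used for linear problems in~\cite{GM}, and the allocation of accuracy across scales follows~\cite{He98}. The lower bounds use Bakhvalov's method~\cite{Ba} and Pucci's radial operator~\cite{Pu}.

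Section~\ref{s:prob} fixes the problem. Sections~\ref{s:chain} and~\ref{s:alg} present the representation and the algorithm, Section~\ref{s:an} states the results, and Section~\ref{s:con} lists what remains open. Proofs are in the Appendix.

\section{Problem Definition}\label{s:prob}

\paragraph*{Stochastic Dynamics}
Let $S\subset\R^d$, $d\ge1$, be the closure of a bounded open set $S^o$ with smooth boundary, and let $U$ be a compact set of controls. Write $\delta(x)$ for the distance from $x\in\R^d$ to $\partial S$ and $\pi(x)$ for a Borel choice of nearest boundary point. Under a \emph{policy}, that is, a Borel map $\mu:S\to U$, the state obeys
\[
dx=f(x,\mu(x))\,dt+F(x,\mu(x))\,dw
\]
until its exit time $\tau$ from $S^o$. Here $w$ is a Brownian motion.

\paragraph*{Policy and Cost-to-go Function}
For $\alpha\in(0,1)$ put $c=\log(1/\alpha)$ and
\[
J_\mu(z)=\E_z\Big[\int_0^\tau\alpha^tg(x,\mu(x))\,dt+\alpha^\tau h(x(\tau))\Big],\qquad J^*=\inf_\mu J_\mu .
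\]
The terminal cost is discounted, as it is in the discrete problems of~\cite{HKF}. For nondegenerate noise every policy has a weak solution~\cite[Section 2.6]{Kr80}. If there are several, the infimum runs over all of them and our bounds hold for each.

\paragraph*{Assumptions}
Fix $\beta,\lambda\in(0,1)$.
\begin{itemize}
\item[(A1)] The functions $f,F,g$ are continuous, and $\frac12FF^T(x,v)=s(x,v)\,a(x)$, with a scalar $\lambda\le s\le1/\lambda$ and a matrix $\lambda I\le a\le I$.
\item[(A2)] The $C^\beta$ norms of $h$, $a$, $f(\cdot,v)$, $g(\cdot,v)$ and $s(\cdot,v)$ are at most $1/\lambda$ for all $v\in U$.
\item[(A3)] The following have unit cost: real arithmetic, including rounding and elementary functions; a draw from a fixed distribution; a test of membership in $S$; and an evaluation of $\delta$, $\pi$, $a$, $h$, or of
\[
H(x,t,p)=\min_{v\in U}H^v(x,t,p),\qquad H^v(x,t,p)=\frac{f(x,v)\cdot p-ct+g(x,v)}{s(x,v)},
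\]
together with a minimizer.
\end{itemize}
Assumption (A1) covers every nondegenerate noise that is independent of the control, and every nondegenerate problem with $d=1$. H\"older continuity is required of all the data, whereas~\cite{HKF} requires it of $g$ only. The exact minimization in (A3) corresponds to the exact Bellman update of~\cite[Theorem 7]{HKF}. It is available, for example, when $U$ is a fixed finite set.

Constants $C$ depend only on $S,\alpha,\beta,\lambda$ and $\theta$, and may change from line to line. We write $B_t$ for the ball of radius $t$ about the origin, and
\[
\F\phi=a:D^2\phi+H(x,\phi,D\phi).
\]
The following facts are standard.

\begin{lemma}\label{l:reg}
The function $J^*$ is the unique solution in $C(S)\cap C^2(S^o)$ of $\F J^*=0$ in $S^o$, $J^*=h$ on $\partial S$. For $x\in S^o$ and $y\in\partial S$,
\begin{equation}\label{e:reg}
|J^*(x)-h(y)|\le C|x-y|^\beta,\qquad \|J^*(x+\delta(x)\,\cdot)-h(\pi(x))\|_{C^{2,\beta}(B_{3/4})}\le C\delta(x)^\beta .
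\end{equation}
For every policy $\mu$ and every $z\in S^o$,
\begin{equation}\label{e:regret}
J_\mu(z)-J^*(z)=\E_z\!\int_0^\tau\!\alpha^ts\,(H^{\mu(x)}-H)(x,J^*,DJ^*)\,dt,\qquad \E_z\!\int_0^\tau\!\frac{\alpha^t\,dt}{\delta(x)}\le C .
\end{equation}
\end{lemma}

\section{Markov Chain Representation}\label{s:chain}

Let $N\ge C$ be a size parameter, and put
\[
r_0=\exp(-\sqrt{\log N}),\qquad \kappa=r_0^{-2},\qquad r(x)=\min\{r_0,\delta(x)/2\}.
\]
The symbol $\Lambda$ stands for any quantity bounded by $r_0^{-C}$, so that $\Lambda=N^{o(1)}$. An event holds \emph{with high probability} if its failure probability can be made smaller than any fixed power of $1/N$ by enlarging the constants in the running time.

We use the weighted jets and norm
\[
\D\phi=(\phi,\delta D\phi,\delta^2D^2\phi),\qquad \D_r\phi=(\phi,rD\phi,r^2D^2\phi),\qquad \|\phi\|_*=\sup_{S^o}|\D\phi| .
\]
An unmarked norm is a supremum norm. For $1/N\le\sigma\le N$, a \emph{$\sigma$-surrogate} is a function $b$ with $\|b\|_{C^3(\R^d)}\le N^5$ and $\|J^*-b\|_*\le\sigma$, for which $b,Db,D^2b$ can be evaluated in $O(\log N)$ operations. In this section $b$ is a $\sigma$-surrogate and $e=J^*-b$ is its error.

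\subsection*{A roadmap without bias}
Fix a piecewise polynomial $\chi\in C^3(\R^d)$, nonnegative and supported in $[-1,1]^d$, whose integer translates sum to one. The \emph{roadmap} is $\Gamma=r_0^4\Z^d\cap S^o$. It has at most $\Lambda$ states. For $V:\Gamma\to\R$ let
\[
\Pi V(x)=\sum_{z\in\Gamma}\chi\big((x-z)/r_0^4\big)V(z),
\]
and consider the problem
\begin{equation}\label{e:nudge}
\F(b+\phi)=\kappa\,\Pi(\phi-V)\ \text{ in }S^o,\qquad \phi=h-b\ \text{ on }\partial S .
\end{equation}
With $\phi$ in place of $\Pi\phi$, this would be the Bellman equation of a problem that stops after a time of order $r_0^2$ and then pays $b+\Pi V$. Keeping $\Pi\phi$ makes $\phi=e$ an exact solution for $V=e|_\Gamma$, however coarse the roadmap is.

\begin{lemma}\label{l:road}
If $\|V\|\le3\sigma$, then \eqref{e:nudge} has a solution $\phi_V\in C(S)\cap C^2(S^o)$ with
\begin{equation}\label{e:contr}
\|\phi_V-e\|\le(1-r_0^2/C)\,\|V-e|_\Gamma\| .
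\end{equation}
Moreover, for $x\in S^o$,
\begin{equation}\label{e:crude}
|\phi_V(x)-\phi_V(\pi(x))|\le N^C\delta(x)^\beta,\qquad \|\phi_V(x+r(x)\,\cdot)\|_{C^{2,\beta}(B_1)}\le N^C .
\end{equation}
\end{lemma}

\subsection*{Sampling an update}
A \emph{field} is a bounded Borel map $Z$ from $S^o$ to the Euclidean space of jets. An \emph{$(A,q)$-sampler} is a random pair $(Y,\Theta)$, where $Y\in S^o$ and $\Theta$ is a $q$-Lipschitz map from jets to a Euclidean space with $|\Theta(0)|\le A$. We identify it with the functional $\Psi(Z)=\E\,\Theta(Z(Y))$.

\begin{lemma}\label{l:walk}
Let $\|V\|\le3\sigma$, $A=C\sigma\log^2N$ and $q=1/\lfloor r_0^{-\beta/2}\rfloor$. There is a Borel family $(\Psi^V_x)_{x\in S^o}$ of jet-valued $(A,q)$-samplers, each drawn and evaluated in $O(\log N)$ operations, such that
\[
|\D_r\phi_V(x)-\Psi^V_x(\D_r\phi_V)|\le N^{-3},\qquad |\Psi^V_x(Z)-\Psi^{V'}_x(Z)|\le C\|V-V'\|\log^2N .
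\]
\end{lemma}

Given such a family $(\Psi_x)$ and any $(A,q)$-sampler $\Psi=(Y,\Theta)$, the multilevel Picard recursion is $R_0(\Psi)=0$ and
\begin{equation}\label{e:mlp}
R_k(\Psi)=\sum_{l=0}^{k-1}q^{2(k-l)}\sum_{i=1}^{q^{-2(k-l)}}\Big(\Theta\big(R_l(\Psi_Y)\big)-\mathbf 1_{l\ge1}\,\Theta\big(R_{l-1}(\Psi_Y)\big)\Big).
\end{equation}
Each summand uses a fresh draw of $(Y,\Theta)$ and fresh randomness in its recursive calls.

\begin{lemma}\label{l:mlp}
Exactly one field $Z^*$ satisfies $Z^*(x)=\Psi_x(Z^*)$ for all $x$. Let $(X,\Xi)$ be a random point of $S^o$ and a random matrix of fixed size with norm at most one, and let $N^{-2}\le\eta\le1$. With high probability, a coordinatewise median of $O(\log N)$ runs of \eqref{e:mlp} estimates $\E[\Xi Z^*(X)]$ to within $\eta A$. It uses $\eta^{-2}\Lambda$ draws.
\end{lemma}

We call $\eta$ the \emph{tolerance} of this estimate.

\section{The Algorithm}\label{s:alg}

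\subsection{Primitive Procedures}

\subsubsection{Correction}
A \emph{jet average} is a functional $\A\phi=\E[\Xi\,\D\phi(X)]$, with $(X,\Xi)$ as in Lemma~\ref{l:mlp} and drawn in $O(1)$ operations. Evaluation of $\D\phi$ at a point is an example. Since $\delta\le Cr/r_0$, we can write $\A\phi=Cr_0^{-2}\E[\Xi'\D_r\phi(X)]$ with $\|\Xi'\|\le1$.

The procedure ${\tt Correct}(b,\A,\eta)$ estimates $\A e$. It starts from $V_0=0$ and performs $\lceil Cr_0^{-2}\log N\rceil$ sweeps of value iteration, in which $V_{i+1}(z)$ is an estimate of $\phi_{V_i}(z)$ for every $z\in\Gamma$. With $V$ the last iterate, it returns $Cr_0^{-2}$ times an estimate of $\E[\Xi'\D_r\phi_V(X)]$. All estimates are those of Lemma~\ref{l:mlp}, for the samplers of Lemma~\ref{l:walk}, with tolerance $\eta r_0^6$.

\subsubsection{Refinement}
For $k\ge0$ put
\[
\ell_k=2^{-k}\operatorname{diam}S,\qquad \chi_{k,z}(x)=\chi((x-z)/\ell_k),\qquad \vartheta_k(x)=\ell_k/\max\{\ell_k,\delta(x)\}.
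\]
The \emph{nodes} of level $k$ are the $O(2^{kd})$ points of $\ell_k\Z^d$ within distance $\sqrt d\,\ell_k$ of $S$. A node $z$ is \emph{deep} if $\delta(z)\ge12\sqrt d\,\ell_k$. Let $T_{k,z}$ be the second-order Taylor polynomial of $J^*$ at $z$ if $z$ is deep, and the constant $h(\pi(z))$ otherwise. Set $Q_k=\sum_z\chi_{k,z}T_{k,z}$. No node of level $0$ is deep, so $Q_0$ is known. On $S$,
\begin{equation}\label{e:tel}
Q_K=Q_0+\sum_{k=1}^K\sum_{z,z'}\chi_{k,z}\,\chi_{k-1,z'}\,(T_{k,z}-T_{k-1,z'}),
\end{equation}
where only pairs with overlapping supports are included.

Describe a polynomial $T$ in this sum by $[T]=(T(z),\ell_kDT(z),\ell_k^2D^2T(z))$. Taylor's formula gives (see Appendix~\ref{a:ref})
\begin{align}
[T_{k,z}-T_{k-1,z'}]&=\text{known}+C\vartheta_k(z)^2\,\A e,\label{e:coef}\\
J^*(x)-Q_k(x)&=\text{known}+C\vartheta_k(x)^2\,\A' e\qquad(x\in S^o).\label{e:rem}
\end{align}
Here $\A,\A'$ are explicit jet averages, and ``known'' means computable from $b$ and $h$ in $O(\log N)$ operations.

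The procedure ${\tt Refine}(b,K,\eta)$ estimates each vector \eqref{e:coef} of level $k\le K$ by ${\tt Correct}$ with tolerance $\eta\,2^{-(K-k)d/2}$. It returns the function $\widehat Q$ obtained by inserting these estimates in \eqref{e:tel}.

\subsubsection{Building a Surrogate}
For $1\le P\le N$, the procedure ${\tt Build}(P)$ takes the largest $K$ with $2^{Kd}\le P$. Starting from $b=0$, it repeats $b\leftarrow{\tt Refine}(b,K,1/(2C_*))$ a total of $\lceil\log_2N\rceil$ times. The constant $C_*$ is that of Lemma~\ref{l:ref} below.

\subsection{Algorithm Description}
The iterations $\bar n\le n<2\bar n$, with $\bar n$ a power of two, form an \emph{epoch}. Its parameters are
\[
N=\lceil\bar n^{1+\theta}\rceil,\qquad M=\bar n^\theta/\Lambda_0,\qquad P=\bar nM,\qquad K=\max\{k:2^{kd}\le\bar n\}.
\]
Here $\Lambda_0=r_0^{-C}$ exceeds the factors $\Lambda$ in the running times of the three procedures. The \emph{small-memory variant} takes $P=\bar n$ instead. The \emph{model} of the epoch consists of
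\[
b={\tt Build}(P)\qquad\text{and}\qquad\widehat Q={\tt Refine}(b,K,M^{-1/2}).
\]
To \emph{evaluate} a state $x$, estimate \eqref{e:rem} with $k=K$ by ${\tt Correct}(b,\A',M^{-1/2})$ and add $\widehat Q(x)$. Iteration $n$ has three steps.
\begin{enumerate}
\item Sample $z_n$ uniformly from $S^o$, and set $S_n=\{z_1,\dots,z_n\}$.
\item Evaluate $z_n$ and $z_{n-\bar n+1}$, and store the results as their values $J_n$. All other values are kept.
\item Carry out a fraction $1/\bar n$ of the work of computing the next epoch's model.
\end{enumerate}
In the first few epochs, where $N<C$, the output is arbitrary. Boundary states may be added, as in~\cite{HKF}, with their exact values $h$.

\subsection{Feedback Control}
In each epoch, draw and store enough random numbers for one call of ${\tt Correct}$ with tolerance $M^{-1/2}$. Put $\epsilon=P^{-\beta/d}M^{-1/2}$. If $\delta(x)<\epsilon^{1/\beta}$, let $\mu_n(x)$ be an arbitrary fixed control. Otherwise round $x$ to the nearest point $x'$ of the lattice $d^{-1/2}\epsilon^{1+1/\beta}\Z^d$. Using the stored numbers, estimate $\D e(x')$ with tolerance $M^{-1/2}$. Adding the derivatives of $b$ gives an estimate $(\hat t,\hat p)$ of $(J^*,DJ^*)(x')$. Let $\mu_n(x)$ be a minimizer of $v\mapsto H^v(x',\hat t,\hat p)$.

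Given the stored numbers, $\mu_n$ is a piecewise constant policy. It is computed on demand and never tabulated.

\section{Analysis}\label{s:an}

We assume (A1)--(A3) through Theorem~\ref{t:main}. The first lemma says that the error of any surrogate can be estimated at nearly the Monte Carlo rate, relative to its own size.

\begin{lemma}\label{l:cor}
Let $b$ be a $\sigma$-surrogate and $1/N\le\eta\le1$. Then ${\tt Correct}(b,\A,\eta)$ takes $\eta^{-2}\Lambda$ operations and $\Lambda$ memory. With high probability its output is within $\eta\sigma$ of $\A e$.
\end{lemma}

\begin{lemma}\label{l:ref}
Let $b$ be a $\sigma$-surrogate, $2^{Kd}\le N$ and $N^{-1/2}\le\eta\le1$. Then ${\tt Refine}(b,K,\eta)$ takes $2^{Kd}\eta^{-2}\Lambda$ operations. With high probability $\|\widehat Q\|_{C^3}\le N^5$ and, for a constant $C_*\ge1$,
\[
\|J^*-\widehat Q\|_*\le C_*(2^{-K\beta}+\eta\sigma),\qquad |\widehat Q-Q_K|\le C\eta\sigma\sum_{k=1}^K2^{-(K-k)d/2}\vartheta_k^2\quad\text{on }S^o .
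\]
Consequently ${\tt Build}(P)$ takes $P\Lambda$ operations and, with high probability, returns a $CP^{-\beta/d}$-surrogate.
\end{lemma}

These lemmas give the main result.

\begin{theorem}\label{t:main}
Let $\theta>0$, $\gamma=\min(2/d,1/2)$ and
\[
\varepsilon_n=n^{-\theta/2-(1+\theta)\beta/d}\exp(C\sqrt{\log n}).
\]
Iteration $n$, and each evaluation of $\mu_n$, takes $O(n^\theta)$ operations. The memory used is $O(n^{1+\theta})$. For each $n\ge C$ the following hold with probability at least $1-n^{-2}$, and hence with probability one they hold for all large $n$:
\begin{itemize}
\item[i.] $|J_n(z)-J^*(z)|\le\varepsilon_n\min\{1,\ \delta(z)^{-2}n^{-\gamma}\}$ for all $z\in S_n$;
\item[ii.] $0\le J_{\mu_n}(z)-J^*(z)\le\varepsilon_n$ for all $z\in S$.
\end{itemize}
If $\theta\le1$, the small-memory variant uses $O(n)$ memory and satisfies the same statements with $\varepsilon_n=n^{-\theta/2-\beta/d}\exp(C\sqrt{\log n})$.

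Finally, for any one state $z$ and any $N\ge C$, a total of $N$ operations gives $J^*(z)$ to within $N^{-1/2-\beta/d}\exp(C\sqrt{\log N})$ with probability at least $1-N^{-2}$.
\end{theorem}

Part ii concerns the cost of the policy on the continuous system. The corresponding statement in~\cite[Theorem 7]{HKF} concerns its cost on the discrete model. For Lipschitz data the theorem applies with every $\beta<1$.

The next theorem shows that the exponent for one state, and the exponent in part i away from the boundary, cannot be improved. The hard instances are already linear, so the optimization over controls costs nothing in the exponent.

\begin{theorem}\label{t:low}
Let $S$ be the unit ball, $f=0$, $F=\sqrt2\,I$ and $h=0$, and let $g=g(x)$ range over the unit ball of $C^\beta(S)$. Consider any adaptive randomized algorithm that evaluates $g$ at most $N$ times.
\begin{itemize}
\item[i.] For some $g$, its error at the origin is at least $N^{-1/2-\beta/d}/C$ with probability at least $1/20$. If the algorithm is deterministic, the error is at least $N^{-\beta/d}/C$ for some $g$.
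\item[ii.] Suppose it must estimate $J^*$ at $n$ given independent uniform states, $C\le n\le N$. For some $g$, its largest error at the states in $B_{1/2}$ is at least $N^{-1/2-\beta/d}n^{1/2-\gamma}/(C\log n)$ with probability at least $1/20$.
\end{itemize}
\end{theorem}

For $N$ of order $n^{1+\theta}$, the bound in part ii equals $\varepsilon_nn^{-\gamma}$ up to a factor $n^{o(1)}$. We close with the role of (A1).

\begin{theorem}\label{t:shape}
Let $d\ge2$ and $0<\nu<1$. Let $S$ be the unit ball, $U$ the unit sphere, $f=0$, $h=0$ and
\[
\tfrac12FF^T(x,v)=vv^T+\tfrac{\nu}{d-1}(I-vv^T).
\]
Fix $z\in B_{1/8}$ and a randomized algorithm that evaluates $g=g(x)$ at most $N$ times. For some $g$ in the unit ball of $C^\beta(S)$, its error at $z$ is at least $N^{-(1+\nu+\beta)/d}/C$ with probability at least $3/8$. Here $C$ may also depend on $\nu$.
\end{theorem}

For $d\ge3$ and $\nu<1/2$ we have $(1+\nu)/d<\gamma\le1/2$. So neither of the two optimal exponents survives when the control can change the shape of the noise.

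\section{Conclusions}\label{s:con}

Under (A1)--(A3), random sampling beats every deterministic method by a power of $n$ in the worst case, and an incremental algorithm attains the best possible exponent away from the boundary. The result is asymptotic. The constants, including the one in $\exp(C\sqrt{\log n})$, depend on the dimension, so we do not obtain the polynomial dependence on $d$ that multilevel Picard methods have on the whole space. We have not tested the algorithm numerically.

We do not know the optimal exponent near the boundary, for the policy, or when the shape of the noise is controlled. We have also not treated the minimization over sampled controls considered in~\cite[Theorem 8]{HKF}.

\appendix
\section*{Appendix}

\section{Notation and Preliminaries}\label{a:pre}

By (A1) and (A2), each $H^v$, and hence $H$, satisfies
\begin{equation}\label{e:H}
|H(x,t,p)-H(x',t',p')|\le C\big(|t-t'|+|p-p'|+(1+|t|+|p|)\,|x-x'|^\beta\big).
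\end{equation}
Varying $t$ and $p$ one at a time, we can also write
\begin{equation}\label{e:lin}
H(x,t+t',p+p')-H(x,t,p)=f'\cdot p'-c't',\qquad |f'|\le C,\quad c\lambda\le c'\le C .
\end{equation}

From linear elliptic theory we use the maximum principle, the $W^{2,p}$ estimates with the embedding of $W^{2,p}$ in $C^{1,\beta}$ for large $p$, and the Schauder estimates~\cite[Chapters 6 and 9]{GT}. We also use the following consequence~\cite{St}. For $\Phi\in L^\infty$, the problem $\kappa\zeta-a:D^2\zeta=\Phi$, $\zeta|_{\partial S}=0$, has a unique solution lying in $W^{2,p}$ for all finite $p$, and
\begin{equation}\label{e:res}
\|\zeta\|+r_0\|D\zeta\|\le Cr_0^2\|\Phi\| .
\end{equation}
Indeed, the maximum principle bounds $\zeta$. The interior and boundary $W^{2,p}$ estimates, rescaled to balls of radius $r_0$, then bound $D\zeta$.

Samplers combine in three ways. A mixture of $(A,q)$-samplers is an $(A,q)$-sampler. Multiplying by a random weight of norm at most $L$ gives an $(LA,Lq)$-sampler. A sum of $m$ such samplers is an $(mA,mq)$-sampler: choose one term uniformly and multiply it by $m$. Jet averages combine in the same ways.

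Finally, $r$ is $\frac12$-Lipschitz, so $r(x)/2\le r(y)\le3r(x)/2$ whenever $|y-x|\le r(x)$.

\section{Proof of Lemma~\ref{l:reg}}

By \eqref{e:lin} the comparison principle holds for $\F$, and solutions are bounded by $C$. For smooth $h$, the Leray--Schauder theorem with the $W^{2,p}$ and Schauder estimates gives a classical solution. Uniform approximation of $h$, comparison and interior estimates then give a solution $J\in C(S)\cap C^2(S^o)$ in general.

Put $\mathcal L^v=s\,a:D^2+f\cdot D-c$. Then $\mathcal L^vJ+g=s(H^v-H)(x,J,DJ)\ge0$. It\^o's formula on an exhaustion of $S^o$ gives the identity in \eqref{e:regret} with $J$ in place of $J^*$. A Borel choice of minimizers makes the integrand vanish, so $J=J^*$.

In a sufficiently thin strip along $\partial S$, the distance $\delta$ is smooth and $\mathcal L^v\delta^\beta\le-\delta^{\beta-2}/C$. For $y\in\partial S$ we have $\big|\mathcal L^v|x-y|^\beta\big|\le C\delta^{\beta-2}$. So for a large constant $C'$ the functions
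\[
h(y)\pm\big(\lambda^{-1}|x-y|^\beta+C'\delta(x)^\beta\big)
\]
are a supersolution and a subsolution in the strip, and they enclose $J^*$ on its boundary. This proves the first bound in \eqref{e:reg}, which is trivial outside the strip.

Extend $\delta^\beta$ from a thinner strip to a smooth positive function on $S^o$, and add a large constant. The result $\Phi$ is bounded and satisfies $\mathcal L^v\Phi\le-\delta^{\beta-2}/C$ throughout $S^o$. It\^o's formula gives the bound in \eqref{e:regret}, because $\delta^{-1}\le C\delta^{\beta-2}$.

For the second bound in \eqref{e:reg}, write $\delta=\delta(x)$ and $W(\xi)=\delta^{-\beta}(J^*(x+\delta\xi)-h(\pi(x)))$. Then $|W|\le C$ on $B_1$, and
\[
a(x+\delta\xi):D^2W=-\delta^{2-\beta}H\big(x+\delta\xi,\ h(\pi(x))+\delta^\beta W,\ \delta^{\beta-1}DW\big).
\]
The right side is at most $C(1+|DW|)$ in absolute value, so the $W^{2,p}$ estimates bound $W$ in $C^{1,\beta}(B_{7/8})$. By \eqref{e:H} the right side is then bounded in $C^\beta(B_{7/8})$, and the Schauder estimate finishes the proof. \qed

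\section{Proof of Lemma~\ref{l:road}}

Put $\omega=V-e|_\Gamma$ and $\phi=e+\zeta$. Subtracting $\F J^*=0$ turns \eqref{e:nudge} into
\begin{equation}\label{e:zeta}
\kappa\zeta-a:D^2\zeta=\big[H(x,J^*+\zeta,DJ^*+D\zeta)-H(x,J^*,DJ^*)\big]+\kappa(\zeta-\Pi\zeta)+\kappa\Pi\omega,
\end{equation}
with $\zeta=0$ on $\partial S$. Work in the space of $\zeta\in C^1(S)$ that vanish on $\partial S$, with norm $\|\zeta\|+r_0\|D\zeta\|$. The extension of such a function by zero is Lipschitz with constant $\|D\zeta\|$, so
\[
\|\zeta-\Pi\zeta\|\le Cr_0^4\|D\zeta\| .
\]
Hence the right side of \eqref{e:zeta} is a $C/r_0$-Lipschitz map from this space to $L^\infty$. By \eqref{e:res}, composing it with the solution operator gives a contraction with constant $Cr_0$. Its fixed point satisfies $\|\zeta\|+r_0\|D\zeta\|\le C\|\omega\|$. In particular $\|\zeta-\Pi\zeta\|\le Cr_0^3\|\omega\|$.

Use \eqref{e:lin} to move the bracket in \eqref{e:zeta} to the left side. The maximum principle gives
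\[
\|\zeta\|\le\frac{\kappa}{\kappa+c\lambda}\big(\|\zeta-\Pi\zeta\|+\|\omega\|\big)\le\frac{1+Cr_0^3}{1+c\lambda r_0^2}\,\|\omega\| ,
\]
which is \eqref{e:contr}.

Since $\|\omega\|\le4N$, the $W^{2,p}$ estimate gives $\|\zeta\|_{C^{1,\beta}(S)}\le N^C$. Now $\phi_V=J^*+\zeta-b$, so the first bound in \eqref{e:crude} follows from \eqref{e:reg}. For the second, note that
\[
a:D^2(J^*+\zeta)=-H(x,J^*+\zeta,DJ^*+D\zeta)+\kappa\Pi(\zeta-\omega).
\]
Rescale the ball of radius $3r(x)/2\le3\delta(x)/4$ about $x$ to $B_{3/2}$. By \eqref{e:reg} and \eqref{e:H}, the rescaled right side has $C^\beta$ norm at most $N^C$. The Schauder estimate and $\|b\|_{C^3}\le N^5$ complete the proof. \qed

\section{Proof of Lemma~\ref{l:walk}}

Write $\phi=\phi_V$.

\subsection*{S1: The source is a sampler with small Lipschitz constant}
Let $|y-x|\le r(x)$. By \eqref{e:nudge}, at the point $y$,
\begin{equation}\label{e:src}
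\begin{split}
\kappa\phi-a(x):D^2\phi={}&(a(y)-a(x)):D^2\phi+\big[a(y):D^2b+H(y,b+\phi,Db+D\phi)\big]\\
&+\kappa(\phi-\Pi\phi)+\kappa\Pi V .
\end{split}
\end{equation}
We claim that $r(x)^2$ times the right side is the value at $\D_r\phi$ of an explicit $(C\sigma,Cr_0^\beta)$-sampler. We treat the four terms, each multiplied by $r(x)^2$.

The first is a linear function of $\D_r\phi(y)$ with norm at most $Cr_0^\beta$.

The second is a $Cr_0$-Lipschitz function of $\D_r\phi(y)$. Its value at the zero jet is $r(x)^2\F b(y)$. This is at most $C\sigma$ in absolute value, since $\F J^*=0$ and $\|J^*-b\|_*\le\sigma$.

The fourth is a constant bounded by $3\sigma$, since $\kappa r(x)^2\le1$.

For the third, draw $z\in r_0^4\Z^d$ with probability $\chi((y-z)/r_0^4)$. There are two cases.
\begin{itemize}
\item If $r(y)\le r_0^2$, use $(\phi-\Pi\phi)(y)=\phi(y)-\E[\mathbf 1_{z\in\Gamma}\,\phi(z)]$. Here $\kappa r(x)^2\le4r_0^2$.
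\item If $r(y)>r_0^2$, then $|z-y|\le\sqrt d\,r_0^4\le r(y)$, so $z\in\Gamma$. With $y'$ uniform on the segment from $y$ to $z$, we have $(\phi-\Pi\phi)(y)=\E[(y-z)\cdot D\phi(y')]$. Here $|y-z|/r(y')\le Cr_0^2$.
\end{itemize}
In both cases the third term is a $(0,Cr_0^2)$-sampler. This proves the claim.

\subsection*{S2: A mean value formula}
On $\R^{d+1}$ let $\varphi(\xi)=c_d(1-|\xi|^2)_+^3$ be a probability density, and let $\psi=c_d(1-|\xi|^2)_+^4/8$. Then $D\psi=-\xi\varphi$. For a multi-index $|\nu|\le2$, a function $W\in C^2(\bar B_1)$ and $0<t_0<1$,
\begin{equation}\label{e:mv}
(-1)^{|\nu|}\!\int\varphi(\xi)\,(\partial^\nu W)(t_0\xi)\,d\xi=\int\partial^\nu\varphi\;W\,d\xi-\int_{t_0}^1t^{1-|\nu|}\!\int\partial^\nu\psi(\xi)\,(\Delta W)(t\xi)\,d\xi\,dt .
\end{equation}
Indeed, for smooth $W$ the derivative in $t$ of $\int\varphi\,(\partial^\nu W)(t\xi)\,d\xi$ is $t\int\psi\,(\Delta\partial^\nu W)(t\xi)\,d\xi$. Integrate over $[t_0,1]$ and move $\partial^\nu$ onto the kernels. The general case follows by approximation.

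Let $L(x)$ be the Cholesky factor of $a(x)$. For $\xi=(\xi',\xi'')\in\R^d\times\R$ put
\[
y_x(\xi)=x+r(x)L(x)\xi',\qquad k_x(\xi)=\cos(r(x)\xi''/r_0),\qquad W(\xi)=k_x(\xi)\,\phi(y_x(\xi)).
\]
On the unit ball $|y_x-x|\le r(x)$ and $0<k_x\le1$, and
\[
-\Delta W(\xi)=k_x(\xi)\,r(x)^2\,(\kappa\phi-a(x):D^2\phi)(y_x(\xi)).
\]
Take $t_0=N^{-C}$ with $C$ large. By \eqref{e:crude}, the left side of \eqref{e:mv} is within $N^{-4}$ of $(-1)^{|\nu|}\partial^\nu W(0)$. In the double integral, draw $\xi$ uniformly from the ball and $\log t$ uniformly from $[\log t_0,0]$. The weight is then at most $C\log N$. By S1, the double integral is the value at $\D_r\phi$ of a $(C\sigma\log N,\,Cr_0^\beta\log N)$-sampler.

The derivatives of $W$ in $\xi'$ at the origin, of order at most two, determine $\D_r\phi(x)$ through a bounded linear map. We obtain samplers $\Sigma_x^0$ and $\Sigma_x$, with the constants just stated, and a bounded jet-valued weight $m_x(\xi)$ such that
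\begin{align}
\phi(x)&=\E\big[k_x(\xi)\,\phi(y_x(\xi))\big]+\Sigma^0_x(\D_r\phi)+O(N^{-4}),&&\xi\sim\varphi,\label{e:one}\\
\D_r\phi(x)&=\E\big[m_x(\xi)\,\phi(y_x(\xi))\big]+\Sigma_x(\D_r\phi)+O(N^{-4}),&&\xi\text{ uniform on the ball}.\label{e:two}
\end{align}

\subsection*{S3: The walk is short}
We claim that, for $\xi\sim\varphi$,
\begin{equation}\label{e:lyap}
\E\big[k_x(\xi)\,r(y_x(\xi))^\beta\big]\le(1-1/C)\,r(x)^\beta .
\end{equation}
If $\delta(x)\ge2r_0$, then $r(x)=r_0\ge r(y_x)$ and $\E k_x=\E\cos\xi''<1$. If $\delta(x)<2r_0$, then $r(x)=\delta(x)/2$ and $\delta$ is smooth on the ball of radius $r(x)$ about $x$. So
\[
\frac{r(y_x)}{r(x)}\le\frac{\delta(y_x)}{\delta(x)}\le1+\rho+Cr_0,\qquad \rho=\tfrac12D\delta(x)\cdot L(x)\xi' .
\]
The variable $\rho$ has mean zero, modulus at most $1/2$ and variance at least $1/C$. Since $t\mapsto t^\beta$ is uniformly concave on $[1/2,2]$, inequality \eqref{e:lyap} follows.

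\subsection*{S4: Assembly}
Let $X_0=y_x(\xi)$ with $\xi$ as in \eqref{e:two}. With independent $\xi_i\sim\varphi$, set $X_{i+1}=y_{X_i}(\xi_i)$ and $\varpi_i=\prod_{j<i}k_{X_j}(\xi_j)\in(0,1]$. For $I=\lceil C\log N\rceil$ define
\[
\Psi^V_x(Z)=\Sigma_x(Z)+\sum_{i<I}\E\big[m_x(\xi)\,\varpi_i\,\Sigma^0_{X_i}(Z)\big]+\E\big[m_x(\xi)\,\varpi_I\,(h-b)(\pi(X_I))\big].
\]
Insert \eqref{e:one} into \eqref{e:two} a total of $I$ times, and use $\phi=h-b$ on $\partial S$. By \eqref{e:crude}, \eqref{e:lyap} and $\delta\le Cr/r_0$,
\[
|\D_r\phi(x)-\Psi^V_x(\D_r\phi)|\le CIN^{-4}+N^C\,\E[\varpi_I\,r(X_I)^\beta]\le CIN^{-4}+N^C(1-1/C)^I\le N^{-3},
\]
provided the constant in $I$ is large.

The functional $\Psi^V_x$ is a sum of $I+2$ samplers, and $|h-b|\le\sigma$ on $\partial S$. So it is a sampler with constants $C\sigma\log^2N$ and $Cr_0^\beta\log^2N\le q$. One draw needs at most $I+1$ steps of the walk and $O(1)$ evaluations of $b$ and its derivatives. The table $V$ enters only through the last term of \eqref{e:src}, which gives the second inequality of the lemma. \qed

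\section{Proof of Lemma~\ref{l:mlp}}

Since $q\le1/2$, the field $Z^*$ exists and is unique by the contraction principle, and $\|Z^*\|\le2A$. Let $\epsilon_k$ be the supremum, over all $(A,q)$-samplers $\Psi$, of the root mean square of $R_k(\Psi)-\Psi(Z^*)$. Then $\epsilon_0\le2A$.

Given $(Y,\Theta)$, the variable $R_l(\Psi_Y)$ estimates $Z^*(Y)$ with root mean square error at most $\epsilon_l$. The expectations in \eqref{e:mlp} telescope to $\E\,\Theta(R_{k-1}(\Psi_Y))$, so the bias is at most $q\epsilon_{k-1}$. The summands are independent. Their root mean square is at most $A$ for $l=0$, and at most $q(\epsilon_l+\epsilon_{l-1})$ for $l\ge1$. Therefore
\[
\epsilon_k\le q\epsilon_{k-1}+Aq^k+\sum_{l=1}^{k-1}q^{k-l+1}(\epsilon_l+\epsilon_{l-1}).
\]
The numbers $t_k=q^{-k}\epsilon_k$ thus satisfy $t_k\le A+2\sum_{l<k}t_l$. By induction $\epsilon_k\le2A(3q)^k$.

The number of draws satisfies $n_k\le\sum_{l<k}q^{-2(k-l)}(1+n_l+n_{l-1})$, with $n_0=n_{-1}=0$. By induction $n_k\le(4q^{-2})^k=36^k(3q)^{-2k}$.

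Take the least $k$ with $(3q)^k\le\eta/C$. Since $\log(1/(3q))\ge\sqrt{\log N}/C$, we have $k\le C\sqrt{\log N}$, and so $n_k\le\eta^{-2}\Lambda$. Apply the recursion to the $(A,q)$-sampler $\Psi(Z)=\E[\Xi\,\Psi_X(Z)]$, for which $\Psi(Z^*)=\E[\Xi Z^*(X)]$. By Chebyshev's inequality, each coordinate of one run has the required accuracy with probability at least $3/4$. Hoeffding's inequality gives the claim for the median. \qed

\section{Proof of Lemma~\ref{l:cor}}

The procedure makes $\Lambda$ estimates. Each takes $\eta^{-2}\Lambda$ operations and has recursion depth $O(\sqrt{\log N})$. This gives the time and memory bounds.

For $\|V\|,\|V'\|\le3\sigma$, let $Z^V$ be the fixed point of the family $(\Psi^V_x)$. Lemma~\ref{l:walk} and $q\le1/2$ give
\begin{equation}\label{e:ZV}
\|Z^V-\D_r\phi_V\|\le2N^{-3},\qquad \|Z^V-Z^{V'}\|\le C\|V-V'\|\log^2N .
\end{equation}
Put $\epsilon'=\eta\sigma r_0^5$. As long as $\|V_i\|\le3\sigma$, Lemma~\ref{l:mlp} shows that, conditionally on the past and with high probability, each estimate has error at most $\eta r_0^6A+2N^{-3}\le\epsilon'$. On this event, \eqref{e:contr} gives
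\[
\|V_{i+1}-e|_\Gamma\|\le(1-r_0^2/C)\|V_i-e|_\Gamma\|+\epsilon' .
\]
Since $\|e\|\le\sigma$, induction yields
\[
\|V_i-e|_\Gamma\|\le(1-r_0^2/C)^i\sigma+C\epsilon'r_0^{-2}\le2\sigma .
\]
So the condition $\|V_i\|\le3\sigma$ persists, and the last iterate $V$ satisfies $\|V-e|_\Gamma\|\le C\epsilon'r_0^{-2}$.

Apply \eqref{e:ZV} with $V'=e|_\Gamma$, for which $\phi_{V'}=e$ by \eqref{e:contr}. This gives $\|\D_r(\phi_V-e)\|\le C\epsilon'r_0^{-2}\log^2N$. The error of the output is therefore at most
\[
C\epsilon'r_0^{-4}\log^2N=C\eta\sigma r_0\log^2N\le\eta\sigma .\tag*{\qed}
\]

\section{Proof of Lemma~\ref{l:ref}}\label{a:ref}

\subsection*{S1: The decompositions \eqref{e:coef} and \eqref{e:rem}}
Write $J^*=b+e$. The contributions of $b$ and $h$ are known.

Let $z$ be a deep node of level $k$, and let $y,y'$ be within $3\sqrt d\,\ell_k\le\delta(z)/4$ of $z$. Let $R$ be the difference between $e$ and its second-order Taylor polynomial at $y'$. Use the integral form of the remainder. For $i=0,1,2$, it expresses $\ell_k^iD^iR(y)$ as $\ell_k^2$ times a bounded linear combination of $D^2e(y)$, $D^2e(y')$ and averages of $D^2e$ over the segment between them. On that segment $\delta$ is comparable to $\delta(z)$. So $\ell_k^iD^iR(y)$ is $C\vartheta_k(z)^2$ times a jet average of $e$.

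With $(y,y')=(z,z')$, this proves \eqref{e:coef} when both nodes are deep. With $(y,y')=(x,z)$, it covers the deep terms of
\begin{equation}\label{e:pu}
J^*-Q_k=\sum_z\chi_{k,z}\,(J^*-T_{k,z}).
\end{equation}
Here we use that $\vartheta_k(x)$ and $\vartheta_k(z)$ are comparable on the support of $\chi_{k,z}$.

In all other cases the points involved lie within $C\ell_k$ of $\partial S$, so $\vartheta_k\ge1/C$. The only unknown quantities are then $e(x)$ and the values $\ell_k^iD^ie$ at a deep node. These are bounded multiples of components of $\D e$.

\subsection*{S2: Approximation error}
For $i=0,1,2$ we claim that
\begin{equation}\label{e:app}
\delta^i|D^i(J^*-Q_k)|\le C\ell_k^\beta\quad\text{on }S^o .
\end{equation}
Let $x\in S^o$ lie in the support of $\chi_{k,z}$. If $z$ is deep, then $\delta(x)\ge\ell_k$, and \eqref{e:reg} gives $|D^i(J^*-T_{k,z})(x)|\le C\ell_k^{2+\beta-i}\delta(x)^{-2}$. Otherwise $\delta(x)\le|x-\pi(z)|\le C\ell_k$, and \eqref{e:reg} gives $\delta(x)^i|D^i(J^*-T_{k,z})(x)|\le C\ell_k^\beta$. In both cases, Leibniz's rule in \eqref{e:pu} with $|D^i\chi_{k,z}|\le C\ell_k^{-i}$ proves \eqref{e:app}.

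\subsection*{S3: Estimation error}
Put $\eta_k=\eta\,2^{-(K-k)d/2}\ge1/N$. Level $k$ needs $O(2^{kd})$ calls of cost $\eta_k^{-2}\Lambda$, so each level costs $2^{Kd}\eta^{-2}\Lambda$. There are $K\le\log_2N$ levels.

By Lemma~\ref{l:cor}, with high probability every vector \eqref{e:coef} is found to within $C\eta_k\sigma\vartheta_k(z)^2$. At each point, only $O(1)$ terms per level in \eqref{e:tel} are nonzero. Hence, for $i=0,1,2$,
\[
\delta^i|D^i(\widehat Q-Q_K)|\le C\sigma\sum_{k=1}^K\eta_k\,(\delta/\ell_k)^i\vartheta_k^2\le C\sigma\sum_{k=1}^K\eta_k\,\vartheta_k^{2-i}.
\]
Together with \eqref{e:app} and $\sum_k\eta_k\le C\eta$, this proves both displayed bounds of the lemma. The constant $C_*$ does not depend on the failure probability.

The exact vectors \eqref{e:coef} are bounded by $C$, by \eqref{e:reg}. So $\|\widehat Q\|_{C^3}\le C(1+\sigma)2^{3K}\le N^5$. The function $\widehat Q$ is stored in $O(2^{Kd})$ numbers and evaluated, with its derivatives, in $O(\log N)$ operations.

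Finally, $b=0$ is a $C$-surrogate. Each pass of ${\tt Build}$ replaces the error bound $\sigma$ by $C_*2^{-K\beta}+\sigma/2$, which stays in $[1/N,N]$. After $\lceil\log_2N\rceil$ passes it is at most $CP^{-\beta/d}$. \qed

\section{Proof of Theorem~\ref{t:main}}

\subsection*{Complexity}
By Lemmas~\ref{l:cor} and~\ref{l:ref}, a model costs $(P+\bar nM)\Lambda=O(\bar n^{1+\theta})$ operations. Evaluating a state or the policy costs $M\Lambda\le\bar n^\theta$. So each iteration costs $O(n^\theta)$.

The memory holds two models, the values, the random numbers of the policy, and $\Lambda$ working cells. This is $O(P+n+n^\theta)$ in total, which gives both memory bounds.

\subsection*{Values}
Every value stored at iteration $n$ was computed in the current epoch or the preceding one. These two epochs and their models involve at most $N^C$ calls of ${\tt Correct}$. The policy lattice has at most $N^C$ points in $S$, since $\epsilon\ge N^{-3/2}$. The exponents here do not depend on the failure probability of a call. By a union bound, with probability at least $1-n^{-2}$ all these calls succeed, including the policy's call at every lattice point of $S^o$. Independence between the latter calls is not needed. We work on this event.

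The surrogate has error $\sigma=CP^{-\beta/d}$. By Lemma~\ref{l:ref}, Lemma~\ref{l:cor} and \eqref{e:rem}, an evaluation at $z$ has error at most
\[
C\sigma M^{-1/2}\sum_{k=1}^K2^{-(K-k)d/2}\vartheta_k(z)^2 .
\]
The sum is at most $C$. Since $\vartheta_k\le C2^{-k}/\delta$, it is also at most
\[
C\delta(z)^{-2}\sum_{k=1}^K2^{-(K-k)d/2-2k}\le CK\delta(z)^{-2}\,2^{-K\min(2,d/2)}\le C\delta(z)^{-2}n^{-\gamma}\log n .
\]
We have $\sigma M^{-1/2}=C\epsilon$. Moreover $\epsilon\le\Lambda n^{-\theta/2-(1+\theta)\beta/d}$ when $P=\bar nM$, and $\epsilon\le\Lambda n^{-\theta/2-\beta/d}$ when $P=\bar n$. This proves part i for both variants.

\subsection*{Policy}
We claim that
\[
(H^{\mu_n(x)}-H)(x,J^*,DJ^*)\le C\epsilon/\delta(x)\quad\text{on }S^o .
\]
If $\delta(x)^\beta<\epsilon$, the left side is at most $C(1+|DJ^*|)\le C\delta^{\beta-1}\le C\epsilon/\delta$, by \eqref{e:reg}.

Otherwise $|x-x'|\le\epsilon\,\delta(x)/2$ and $|x-x'|^\beta\le\epsilon$. By \eqref{e:reg} and Lemma~\ref{l:cor},
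\[
|\hat t-J^*(x)|+\delta(x)\,|\hat p-DJ^*(x)|\le C\epsilon .
\]
So by \eqref{e:H}, the numbers $H^v(x,J^*,DJ^*)$ and $H^v(x',\hat t,\hat p)$ differ by at most $C\epsilon/\delta(x)$, uniformly in $v$. A minimizer of the second thus minimizes the first to within $2C\epsilon/\delta(x)$. This proves the claim, and \eqref{e:regret} gives $0\le J_{\mu_n}-J^*\le C\epsilon$.

The almost sure statements follow from the Borel--Cantelli lemma.

\subsection*{One state}
Take $P=M=N/\Lambda_0$, with $\Lambda_0$ enlarged to cover the two calls that follow. Compute $b={\tt Build}(P)$, estimate $e(z)$ with tolerance $M^{-1/2}$, and add $b(z)$. The error is at most $CP^{-\beta/d}M^{-1/2}\le\Lambda N^{-1/2-\beta/d}$. \qed

\section{Proof of Theorem~\ref{t:low}}

Here $J^*(z)=\int G(z,y)g(y)\,dy$, where $G$ is the Green function of $c-\Delta$ in the unit ball. On $\bar B_{1/2}\times\bar B_{1/2}$ we have $G(z,y)\ge|z-y|^{2-d}/C$ for $d\ge3$, and $G\ge1/C$ for $d\le2$.

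Let $k$ be an integer with $1\le k^d\le N$. Divide the cube $[0,1/(2\sqrt d)]^d$ into $k^d$ equal \emph{blocks}. In every dimension, $G(z,y)\ge k^{d-2}/C$ when $z$ and $y$ lie in the same block. Divide each block into $m^d$ equal \emph{cells}, where $m$ is the least integer with $(km)^d\ge2N$. The side $\ell$ of a cell is comparable to $N^{-1/d}$.

Let $\chi_i\ge0$ be a fixed smooth bump, rescaled to the interior of cell $i$. Let
\[
g=C^{-1}\ell^\beta\sum_i\xi_i\chi_i
\]
with independent uniform signs $\xi_i$. Then $\|g\|_{C^\beta}\le1$.

Suppose that each block contains a state at which an estimate is required. Condition on these states, on the algorithm's random numbers and on the answers it receives. Its output is now fixed, and the signs of the unvisited cells are still independent and uniform. At most half of all cells are visited, so some block has at least $m^d/2$ unvisited cells. At a required state $z$ of that block, the error has the form $t+\sum_i\xi_it_i$, summed over all unvisited cells, and
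\[
\Big(\sum_it_i^2\Big)^{1/2}\ge C^{-1}m^{d/2}\ell^{\beta+d}k^{d-2}\ge C^{-1}N^{-1/2-\beta/d}k^{d/2-2}.
\]
By the Paley--Zygmund inequality, $|\sum\xi_it_i|\ge\frac12(\sum t_i^2)^{1/2}$ with probability at least $3/16$. By symmetry, $|t+\sum\xi_it_i|$ is at least this large with probability at least $3/32$. Averaging over the signs produces one fixed $g$.

For part i take $k=1$ and $z=0$. For part ii take $k=1$ if $d\le4$. If $d>4$, take $k^d$ of order $n/\log n$, with a small constant. In either case every block contains a sample with probability tending to one, and $k^{d/2-2}\ge n^{1/2-\gamma}/(C\log n)$.

For a deterministic algorithm, take $k=1$ and run it on $g=0$. Give all unvisited cells a common sign and omit the other bumps. The two choices of sign produce the same output, while their values $J^*(0)$ differ by at least $\ell^\beta/C$. \qed

\section{Proof of Theorem~\ref{t:shape}}

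Choose $4N$ disjoint balls in $B_{1/8}$, with centers $y_i$ and a common radius $\ell$ comparable to $N^{-1/d}$. Let $\chi_0\ge0$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $g_i(x)=-C^{-1}\ell^\beta\chi_0(|x-y_i|/\ell)$, so that $\|g_i\|_{C^\beta}\le1$.

Use the policy $v=(x-y_i)/|x-y_i|$, with any value at $y_i$. On functions of $R=|x-y_i|$ its generator is $\partial_R^2+(\nu/R)\partial_R$. Let $m\ge1$ be the even power series with $m''+\nu m'/R=cm$ and $m(0)=1$. Set
\[
\Phi(R)=m(R)\int_R^{1/2}\frac1{t^\nu m(t)^2}\int_0^ty^\nu m(y)\chi_0(y/\ell)\,dy\,dt .
\]
Then $\Phi''+\nu\Phi'/R-c\Phi=-\chi_0(R/\ell)$ and $\Phi(1/2)=0$. Near $R=0$, the function $\Phi$ is $1/c$ plus a multiple of $m$. So $\Phi(|x-y_i|)$ is $C^2$ and satisfies the equation at $y_i$ as well. Also $\Phi(R)\ge\ell^{1+\nu}/C$ for $R\le1/4$.

Apply It\^o's formula up to the time at which $R$ reaches $1/2$. Since $g_i\le0$ afterwards too, the value for $g_i$ satisfies $J^*(z)\le-\ell^{1+\nu+\beta}/C$. The value for $g=0$ is zero.

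On the input $g=0$, the algorithm visits some ball $i$ with probability at most $1/4$. With the same random numbers, its outputs for $0$ and for $g_i$ then agree with probability at least $3/4$. So for one of these two inputs it errs by at least half the gap with probability at least $3/8$. \qed

\end{document}
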